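# The number of subjects needed to identify a fluctuating inverse correlation structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varying-coefficient models for spatio-temporal data smooth the inverse of an $m\times m$ sample correlation matrix over time, which requires at least as many subjects as locations. We ask how many subjects are needed when the true correlation matrix fluctuates from scan to scan and the target is the mean of its inverse. The data are Gaussian with known means and variances, scans are independent, and eigenvalues are bounded away from zero. For $m\ge4$ the answer is exactly $\lceil m/2\rceil$. This many subjects identify the mean inverse and the distribution of every partial correlation. As the number of scans grows, they also suffice to estimate a smooth coefficient function at the usual rate up to logarithms, and to recover its null region in measure. With fewer subjects, no nonzero linear functional of the mean inverse is identifiable. By comparison, identifying the whole distribution of the correlation matrix takes about $m-\sqrt{2m}$ subjects, and identifying the mean inverse takes $m$ if the variances fluctuate too.

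*Keywords:* Factor analysis invariants; Identifiability; Inverse correlation matrix; Local feature; Varying-coefficient model

*AMS subject classification:* 62H20

## 1. Introduction

Changes in the dependence between spatial locations are often described through the inverse correlation matrix, whose zeros express conditional independence for Gaussian data. In imaging studies each subject contributes many scans, but subjects are expensive to recruit. It is therefore useful to know how far additional scans can make up for a shortage of subjects.

Our question comes from Zheng, Xue and Qu [18]. They expand a time-varying inverse correlation matrix in known basis matrices, fit the coefficients by splines, and find the time regions where coefficients vanish. Their input is the inverse sample correlation matrix at each scan, and their theory lets the number $n$ of subjects diverge. Their fMRI data have 78 subjects and 116 regions of interest, so this inverse does not exist for the whole brain; the fitted model uses 23 regions. We ask whether any other procedure can recover what such a smoother aims at, the local mean of the inverse correlation matrix, when $n$ is fixed and smaller than the number $m$ of locations.

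If the correlation matrix itself is smooth in time, one can pool neighboring scans before inverting, as in Zhou et al. [19]. Once the matrix fluctuates between scans, pooling estimates the inverse of the mean. This differs from the mean of the inverse, and need not have the same zeros. Averaging the classical unbiased estimator of the inverse targets the right quantity, but requires $n\ge m+2$ [1]. Wiesel et al. [17] replace $m$ by the largest clique size in decomposable models. Eldan [7] shows that accurate estimation of one entry of a fixed inverse covariance matrix takes a number of observations proportional to $m$. That bound concerns a single sample and does not decide what can be learned from indefinitely many small ones.

Our problem is one of identifiability in a mixture with grouped observations. For finite mixtures, conditions in terms of the number of components are given in [15,16], whereas our mixing distribution is unrestricted. Identification of particular features of a mixing distribution is studied for panel data in [2], and Ho and Nguyen [10] relate failures of strong identifiability to differential equations satisfied by the kernel. The equations relevant here come from the factor analysis invariants of Drton et al. [6].

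We show that, for $m\ge4$ and under the Gaussian assumptions of Section 3, exactly $\lceil m/2\rceil$ subjects are needed. The saving is specific to *correlation* matrices, since it disappears when the variances fluctuate. Nor does it come from recovering the mixing distribution, which takes almost $m$ subjects. The main step is an induction in which each additional subject pays for two additional locations. To our knowledge, neither this threshold nor the representation of the inverse behind it has appeared before.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 illustrates the construction. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2. Methodology

### 2.1. Background

Let $m\ge2$, and let $\mathcal C$ be the set of positive definite $m\times m$ correlation matrices $R=(\rho_{ij})$. We regard it as an open set with coordinates $\rho_{ij}$, $i<j$. For a fixed $\delta\in(0,1)$, let $\mathcal C_\delta$ be the subset on which all eigenvalues are at least $\delta$.

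At time $t_j=j/r$, $j\in\{1,\dots,r\}$, we observe an $m\times n$ matrix $Y_j$ with one column of standardized responses per subject. The subjects share an unobserved correlation matrix $R_j$, drawn from an unknown distribution $\mu_{t_j}$. We impose the expansion of [18] on the mean inverse:

$$\Omega(t)=\int R^{-1}\,d\mu_t(R)=\sum_{d=0}^D\alpha_d(t)M_d. \tag{1}$$

Here $M_0=I,M_1,\dots,M_D$ are known, linearly independent symmetric matrices. Thus $\alpha_d(t)=\operatorname{tr}\{M_d^*\Omega(t)\}$ for a dual family of symmetric matrices $M_d^*$. The correlation model of [18] is the case in which each $\mu_t$ is a point mass.

For a distribution $\mu$ on $\mathcal C_\delta$, let $P_\mu$ be the law of $Y$ when $R\sim\mu$ and, given $R$, the $n$ columns of $Y$ are independent $\mathcal N(0,R)$ vectors. A feature of $\mu$ is *identifiable* if it is determined by $P_\mu$.

### 2.2. Estimating kernels and local feature selection

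Given $R$, the characteristic function of $Y$ is

$$\phi_R(U)=\exp\{-\operatorname{tr}(U^\top RU)/2\},\qquad U\in\mathbb R^{m\times n}.$$

Let $\mathcal T_n$ be the space of functions on $\mathcal C$ of the form

$$f(R)=\langle\nu,\phi_R\rangle, \tag{2}$$

where $\nu$ is a real tempered distribution on $\mathbb R^{m\times n}$ that does not depend on $R$. We call $\nu$ an *estimating kernel* for $f$. The space $\mathcal T_0$ consists of the constants.

A kernel becomes a statistic through a frequency cut-off, as in deconvolution [8]. Fix a smooth compactly supported function $\chi$ equal to one on the unit ball, and put

$$\psi_L(Y)=\mathbf 1(\|Y\|\le L)\,\big\langle\nu,\ U\mapsto\chi(U/L)\cos\operatorname{tr}(U^\top Y)\big\rangle, \tag{3}$$

where $\|\cdot\|$ is the Frobenius norm. By Lemma 1, the bias of $\psi_L$ decays like $e^{-cL^2}$, while its size grows only polynomially in $L$.

Suppose that $\operatorname{tr}(M_d^*R^{-1})$ has a kernel. Let $\mathbf B(t)$ be the B-spline basis of degree $p-1$ on $N$ equal subintervals of $[0,1]$. Define

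$$\hat\alpha_d(t)=\mathbf B(t)^\top\hat\gamma,\qquad \hat\gamma=\arg\min_\gamma\sum_{j=1}^r\{\psi_L(Y_j)-\mathbf B(t_j)^\top\gamma\}^2. \tag{4}$$

We estimate the null region $E_d=\{t:\alpha_d(t)=0\}$ by $\hat E_d=\{t:|\hat\alpha_d(t)|\le\lambda_r\}$. The question is for which $n$ a kernel exists.

## 3. Identifiability and asymptotic properties

Throughout, $m$ and $n$ are fixed. The asymptotic results let $r\to\infty$ and use the following conditions.

(C1) The pairs $(R_j,Y_j)$ are independent and $R_j\sim\mu_{t_j}$. Given $R_j$, the columns of $Y_j$ are independent $\mathcal N(0,R_j)$ vectors.

(C2) Every $\mu_t$ is supported on $\mathcal C_\delta$.

(C3) Expansion (1) holds for all $t\in[0,1]$.

(C4) The coefficient of interest $\alpha_d$ is $p$ times continuously differentiable, where $p\ge1$.

Condition (C1) treats the means and variances as known. Condition (C2) is the eigenvalue bound of [18]. Condition (C3) is no restriction if the $M_d$ span all symmetric matrices. Only $\alpha_d$ has to be smooth: the other coefficients and the distribution of the fluctuations may change arbitrarily with time.

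**Theorem 1.** *Suppose that $2n\ge m$.*

*(i) Every entry of $R^{-1}$ belongs to $\mathcal T_n$.*

*(ii) Among distributions $\mu$ on $\mathcal C_\delta$, the mean of $R^{-1}$, the mean of $\ln\det R$, and the distribution of each $2\times2$ principal submatrix of $R^{-1}$ are identifiable.*

In particular, the distribution of each partial correlation is identifiable. So is the probability that two given locations are conditionally independent, given the others, at a scan.

**Theorem 2.** *Suppose that $m\ge4$ and $1\le n<m/2$. For every $\delta\in(0,1)$ there are $a,\varepsilon>0$ and distributions $\mu^\Gamma$ on $\mathcal C_\delta$, indexed by all symmetric matrices $\Gamma$ with $\|\Gamma\|\le\varepsilon$, such that*

$$\int R^{-1}\,d\mu^\Gamma=aI+\Gamma,\qquad P_{\mu^\Gamma}=P_{\mu^0}.$$

*Hence no nonzero linear functional of the mean inverse is identifiable. The mean of $\ln\det R$ is not identifiable either.*

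Take $\Gamma(t)=\sum_{d\ge1}\alpha_d(t)M_d$ in Theorem 2. All sufficiently small coefficient functions, whatever their null regions, are then compatible with one and the same distribution of the data, for every $r$. Since $\delta$ may be close to one, arbitrarily small fluctuations can cause this failure. At the threshold, the usual nonparametric rate is already attainable up to logarithms.

**Theorem 3.** *Assume (C1)–(C4) and $2n\ge m$. In (4), use the kernels constructed for Theorem 1, with $L=\ln r$ and $N=\lceil r^{1/(2p+1)}\rceil$. There is an integer $q$, depending only on $m$, such that for*

$$\lambda_r=r^{-p/(2p+1)}(\ln r)^{2q+1}$$

*the following hold with probability tending to one:*

$$\sup_{t\in[0,1]}|\hat\alpha_d(t)-\alpha_d(t)|\le\lambda_r,\qquad E_d\subset\hat E_d\subset\{t:|\alpha_d(t)|\le2\lambda_r\}.$$

*In particular, the Lebesgue measure of $\hat E_d\setminus E_d$ tends to zero in probability.*

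The same threshold governs nonrandom sequences of correlation matrices. It also adapts to known decomposable patterns, which include block-diagonal and banded inverses.

**Corollary 1.** *Let $m\ge4$, and assume (C1) with nonrandom $R_1,\dots,R_r\in\mathcal C_\delta$. The average $r^{-1}\sum_jR_j^{-1}$ can be estimated consistently, uniformly over such sequences, if and only if $2n\ge m$. In that case the error can be made $O_p\{r^{-1/2}(\ln r)^{2q}\}$ uniformly.*

**Corollary 2.** *Fix a decomposable graph on the locations whose largest clique has size $\omega\ge4$. Consider the distributions on $\mathcal C_\delta$ under which $(R^{-1})_{ij}=0$ almost surely for all distinct nonadjacent $i,j$. In this class, the mean of $R^{-1}$ is identifiable if and only if $2n\ge\omega$.*

Two simpler facts put the threshold in context. The first follows from the dimension of the factor analysis model, and its bound is that of Ledermann [13].

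**Proposition 1.** *(i) The distribution $\mu$ itself is identifiable if and only if $n\ge(2m+1-\sqrt{8m+1})/2$.*

*(ii) Suppose instead that the subjects share a random covariance matrix with eigenvalues in $[\delta,1/\delta]$, and let $R$ be its correlation matrix. Then the mean of $R^{-1}$ is identifiable if and only if $n\ge m$.*

By (i), one subject identifies everything when $m\le3$, which explains the restriction in Theorem 2. Table 1 compares the thresholds, including the two dimensions used in [18].

**Table 1.** Smallest number of subjects giving identifiability.

| Target | $m=4$ | $m=8$ | $m=23$ | $m=116$ |
|---|---|---|---|---|
| Mean of $R^{-1}$, known variances | 2 | 4 | 12 | 58 |
| Distribution of $R$, known variances | 2 | 5 | 17 | 102 |
| Mean of $R^{-1}$, fluctuating variances | 4 | 8 | 23 | 116 |

## 4. Implementation

### 4.1. Examples of kernels

Write $R_{-i}$ for $R$ without row and column $i$. The construction starts from the identity

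$$(R^{-1})_{ij}=\frac{(\det R_{-i})^{1/2}}{2(2\pi)^{(m-1)/2}}\int_{\mathbb R^m}\operatorname{sgn}(v_i)\,v_j\,e^{-v^\top Rv/2}\,dv, \tag{5}$$

proved in Section A.2. The integral uses one subject, and for $m=2$ nothing more is needed. For $m=4$, the second subject must supply the square root of a $3\times3$ correlation determinant. The recursion of Lemma 3 gives

$$(\det R)^{1/2}=-\frac1{4(2\pi)^{3/2}}\left\langle\frac{1+2\sum_iv_i^2+2\sum_{i<j}v_i^2v_j^2-\sum_iv_i^4}{v_1^2v_2^2v_3^2},\ e^{-v^\top Rv/2}\right\rangle,$$

where negative powers are finite parts. The Fourier transform of $v^{-2}$ is a multiple of $|y|$. This example is therefore related to Nabeya's formula [14] for $\mathrm E|y_1y_2y_3|$, in which $(\det R)^{1/2}$ is one of the terms.

### 4.2. An algorithm

For $m=2n\ge4$, the proofs produce a kernel in finitely many steps.

1. Expand a determinant of order $m-2$ by Lemma 2. This uses $n-2$ subjects and one auxiliary quadratic form.
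2. Remove the auxiliary form by recursion (8). This gives $(\det R_{-i})^{1/2}$ with $n-1$ subjects.
3. Use the last subject in (5).

Other dimensions are handled by padding $R$ with an identity block.

## 5. Discussion

For large $m$, about half as many subjects are needed for the mean inverse correlation matrix as for the distribution of that matrix. In the model considered here, 78 subjects are enough for the former with 116 regions, but not for the latter.

These results describe what is possible with many scans. We have not tracked how $q$ and the constants grow with $m$, and we do not claim that (4) is practical for fMRI data, whose scans are also serially dependent. We have not shown that the logarithmic factors are necessary. In Theorem 2, expansion (1) constrains only the mean inverse. Constraints on each realization can lower the threshold, as Corollary 2 shows, and the threshold for a general span of basis matrices remains open. An unknown mean vector shared by the subjects at each scan costs at most one further subject, since one can pass to $n-1$ orthonormal contrasts.

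## Appendix

### A.1. Notation and lemmas

The letters $c$ and $C$ denote positive constants that do not depend on $r$ or $L$. A product of function spaces means the linear span of the products of their elements.

Tensor products of kernels show that $\mathcal T_k\mathcal T_l\subset\mathcal T_{k+l}$. Tensoring with point masses at zero shows that $\mathcal T_k\subset\mathcal T_{k+1}$. It also shows that a $\mathcal T_k$ function of a principal submatrix is a $\mathcal T_k$ function of the whole matrix. Finally, if $f\in\mathcal T_k$ in a higher dimension, then $R\mapsto f(R\oplus I)$ belongs to $\mathcal T_k$, because $\phi_{R\oplus I}=\phi_R\otimes\phi_I$.

**Lemma 1.** *If $f$ has kernel $\nu$, there is an integer $q$ depending only on $\nu$ such that, for $L\ge1$,*

$$\sup_Y|\psi_L(Y)|\le CL^{2q},\qquad\sup_{R\in\mathcal C_\delta}|\mathrm E_R\psi_L(Y)-f(R)|\le Ce^{-cL^2}.$$

*Consequently $\int f\,d\mu=\lim_{L\to\infty}\int\psi_L\,dP_\mu$ is identifiable.*

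**Proof.** Since $\nu$ is tempered, there is $q$ such that

$$|\langle\nu,g\rangle|\le C\max_{|\beta|\le q}\sup_U(1+\|U\|)^q|\partial^\beta g(U)|$$

for all Schwartz functions $g$. Without its indicator, (3) is therefore bounded by $CL^q(1+\|Y\|)^q$, which gives the first bound. Its expectation is then $\langle\nu,\chi(\cdot/L)\phi_R\rangle$. This differs from $f(R)$ by at most

$$C\sup_{\|U\|\ge L}(1+\|U\|)^{2q}e^{-\delta\|U\|^2/2}\le Ce^{-cL^2}.$$

Restoring the indicator changes the expectation by at most $CL^q\,\mathrm E_R\{(1+\|Y\|)^q\mathbf 1(\|Y\|>L)\}$. This is at most $Ce^{-cL^2}$, because the eigenvalues of $R$ do not exceed $m$. □

For a symmetric matrix $S=(s_{ij})$ of indeterminates, let $\mathcal H_k(S)$ be the span of the products $\prod_{h=1}^k(u_h^\top Su_h)^{j_h}$, over real vectors $u_h$ and integers $j_h\ge0$. For a real vector $w$, define

$$\mathcal E_k(S)=\mathbb R[\text{diagonal entries of }S]\,\mathcal H_k(S),\qquad\mathcal E_k(S;w)=\mathbb R[w^\top Sw]\,\mathcal E_k(S).$$

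These spaces are closed under partial differentiation. Moreover $\mathcal E_k\mathcal E_l\subset\mathcal E_{k+l}$, and $\mathcal H_k(Z^\top SZ)\subset\mathcal H_k(S)$ for every real matrix $Z$.

The power $(u^\top Ru)^j$ is a constant multiple of the $2j$th derivative of $x\mapsto\exp(-x^2u^\top Ru/2)$ at zero. Hence elements of $\mathcal E_k$, restricted to correlation matrices, belong to $\mathcal T_k$.

The next lemma is the source of the factor $1/2$. Here $\mathbf 1$ is the vector of ones.

**Lemma 2.** *The following statements hold for every $k\ge0$.*

*$(a_k)$ If $S$ has order $2k+1$, then $\det S$ and all products $s_{ij}\det S$ belong to $\mathcal E_k(S)$.*

*$(b_k)$ If $S$ has order $2k+2$, then $\det S\in\mathcal E_k(S;\mathbf 1)$.*

**Proof.** Statement $(a_0)$ is immediate.

*Step 1: $(a_k)$ implies $(b_k)$.* Let $S$ have order $\ell=2k+2$. Put $z_0=-\mathbf 1$, and let $z_i=e_i$ be the coordinate vectors for $1\le i\le\ell$. The matrix $G$ with entries $g_{ij}=z_i^\top Sz_j$, $0\le i,j\le\ell$, has zero row sums. Its diagonal entries are $\mathbf 1^\top S\mathbf 1,s_{11},\dots,s_{\ell\ell}$.

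Let $\xi_{0j}=e_j$, and let $\xi_{ij}=e_i-e_j$ for $1\le i<j$. Comparing entries gives

$$S=-\sum_{0\le i<j\le\ell}g_{ij}\,\xi_{ij}\xi_{ij}^\top.$$

Let $Z_i$ have columns $z_h$, $h\ne i$. Then $\det Z_i=\pm1$. The row of $Z_i^{-1}$ indexed by $j$ is $\pm\xi_{ij}^\top$, since $\xi_{ij}^\top z_h=0$ for $h\ne i,j$ and $\xi_{ij}^\top z_j=\pm1$. Now $\operatorname{adj}(Z_i^\top SZ_i)=Z_i^{-1}\operatorname{adj}(S)Z_i^{-\top}$, so

$$\xi_{ij}^\top\operatorname{adj}(S)\,\xi_{ij}=\det G_{-ij},$$

where $G_{-ij}$ omits rows and columns $i$ and $j$. Therefore

$$\ell\det S=\operatorname{tr}\{S\operatorname{adj}(S)\}=-\sum_{i<j}g_{ij}\det G_{-ij}. \tag{6}$$

This is the polynomial form of Foster's theorem on electrical networks [9]. Since $z_i+z_j=-\sum_{h\ne i,j}z_h$, we also have

$$2g_{ij}=\mathbf 1^\top G_{-ij}\mathbf 1-g_{ii}-g_{jj}. \tag{7}$$

The matrix $G_{-ij}$ has order $2k+1$. By $(a_k)$, both $\det G_{-ij}$ and $(\mathbf 1^\top G_{-ij}\mathbf 1)\det G_{-ij}$ belong to

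$$\mathbb R[g_{00},\dots,g_{\ell\ell}]\,\mathcal H_k(S)=\mathcal E_k(S;\mathbf 1).$$

Substituting (7) into (6) proves $(b_k)$.

*Step 2: $(b_k)$ implies $(a_{k+1})$.* Write

$$S=\begin{pmatrix}s_{00}&b^\top\\ b&T\end{pmatrix},$$

with $T$ of order $2k+2$. Let $w$ have no zero coordinate. Applying $(b_k)$ to $\operatorname{diag}(w)T\operatorname{diag}(w)$ gives $\det T\in\mathcal E_k(T;w)$. By differentiation, the entries of $\operatorname{adj}T$ belong to the same space.

For real $x$ and $u=(x,w^\top)^\top$, we have

$$w^\top Tw+2x\,w^\top b=u^\top Su-x^2s_{00}.$$

Every power of this expression lies in $\mathcal E_1(S)$. Extracting coefficients in $x$ gives $(w^\top Tw)^j(w^\top b)^l\in\mathcal E_1(S)$ for all $j,l\ge0$. Hence $(w^\top b)^lg\in\mathcal E_{k+1}(S)$ whenever $g$ is $\det T$ or an entry of $\operatorname{adj}T$.

As $w$ and $l$ vary, the powers $(w^\top b)^l$ span all polynomials in $b$. Since $\det S=s_{00}\det T-b^\top\operatorname{adj}(T)b$, both $\det S$ and every $s_{0j}\det S$ lie in $\mathcal E_{k+1}(S)$. Any index can play the role of $0$, so $(a_{k+1})$ follows. □

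Statement $(b_k)$ involves one variance that is not known, namely $\mathbf 1^\top S\mathbf 1$. We remove it by integration by parts. For an integer $a\ge1$, let $x^{-a}$ denote the tempered distribution $(-1)^{a-1}(d/dx)^a\ln|x|/(a-1)!$. The rules $x\cdot x^a=x^{a+1}$ and $(x^a)'=ax^{a-1}$ then hold for all integers $a$ [11, Section 3.2]. For $a\in\mathbb Z^\ell$, let $w^a$ be the tensor product of the $w_i^{a_i}$.

**Lemma 3.** *Let $R=\begin{pmatrix}1&b^\top\\ b&T\end{pmatrix}$ range over the positive definite correlation matrices of order $2k+3$, and put $\kappa=\det R/\det T$. For every real tempered distribution $\tau$ on $\mathbb R$,*

$$(\det T)^{1/2}\langle\tau,e^{-\kappa x^2/2}\rangle\in\mathcal T_{k+1}.$$

*In particular, $(\det R)^{1/2}\in\mathcal T_{k+1}$.*

**Proof.** Put $\ell=2k+2$, $Q=w^\top Tw$ and $\phi(x,w)=\exp\{-(x^2+2xb^\top w+Q)/2\}$. For $a\in\mathbb Z^\ell$ and $j\ge0$, define the following function of $R$:

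$$J(\tau,a,j)=\langle\tau\otimes w^a,\,Q^j\phi\rangle.$$

By definition, $J(\tau,a,0)\in\mathcal T_1$. The operator $\theta=\sum_iw_i\,\partial/\partial w_i-x\,\partial/\partial x$ annihilates $xb^\top w$, so

$$\theta(Q^j\phi)=(2j+x^2-Q)Q^j\phi.$$

Transposing $\theta$ onto $\tau\otimes w^a$ gives

$$J(\tau,a,j+1)=J(\tilde\tau,a,j),\qquad\tilde\tau=\Big(x^2+2j+\ell+\sum_ia_i\Big)\tau-(x\tau)'. \tag{8}$$

The distribution $\tilde\tau$ does not depend on $R$. By induction on $j$, every $J(\tau,a,j)$ belongs to $\mathcal T_1$.

Apply $(b_k)$ to $\operatorname{diag}(w)T\operatorname{diag}(w)$. If $h\in\mathcal E_k$, then $h\{\operatorname{diag}(w)T\operatorname{diag}(w)\}$ is a polynomial in $w$ whose values lie in $\mathcal E_k(T)$. Its coefficients therefore lie there too. We obtain a finite expansion

$$w_1^2\cdots w_\ell^2\det T=\sum_{a,j}w^aQ^jh_{a,j}(T),\qquad h_{a,j}\in\mathcal E_k(T).$$

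Multiply by $\phi$ and pair with $\tau\otimes w_1^{-2}\otimes\cdots\otimes w_\ell^{-2}$. This yields

$$(\det T)\,J(\tau,0,0)=\sum_{a,j}J(\tau,a-2\cdot\mathbf 1,j)\,h_{a,j}(T)\in\mathcal T_1\mathcal T_k\subset\mathcal T_{k+1}.$$

Gaussian integration over $w$ gives

$$J(\tau,0,0)=(2\pi)^{\ell/2}(\det T)^{-1/2}\langle\tau,e^{-\kappa x^2/2}\rangle,$$

which proves the first claim. For the second, take $\tau=x^{-2}=-(x^{-1})'$. Then $\langle\tau,e^{-\kappa x^2/2}\rangle=-(2\pi\kappa)^{1/2}$. □

### A.2. Proof of Theorem 1

Padding $R$ with an identity block reduces all claims of membership in $\mathcal T_n$ to the case $m=2n$. Write $K=R^{-1}$.

(i) If $v\sim\mathcal N(0,K)$, then $\mathrm E\{\operatorname{sgn}(v_i)v_j\}=(2/\pi)^{1/2}K_{ij}/K_{ii}^{1/2}$. Together with $K_{ii}=\det R_{-i}/\det R$, this proves (5). The integral in (5) belongs to $\mathcal T_1$. The matrix $R_{-i}$ has order $2n-1$, so $(\det R_{-i})^{1/2}\in\mathcal T_{n-1}$. This is trivial for $n=1$ and follows from Lemma 3 otherwise. Hence $K_{ij}\in\mathcal T_n$.

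(ii) The mean of $K$ is identifiable by (i) and Lemma 1. For the $2\times2$ submatrices, the case $n=1$, $m=2$ is covered by Proposition 1(i), which is proved independently in Section A.5.

Let $n\ge2$, and consider the indices $1,2$. Let $T$ be the submatrix of $R$ on the remaining indices, and let $\Sigma$ be its Schur complement in $R$. Then $\Sigma^{-1}$ is the required submatrix of $K$. For $z\in\mathbb R^2$, integrating a one-subject characteristic function over its last $m-2$ arguments shows that

$$(\det T)^{-1/2}\exp(-z^\top\Sigma z/2)\in\mathcal T_1.$$

Apply Lemma 3 to $R_{-1}$, for which $\kappa=\Sigma_{22}$, with $\tau$ a point mass at $x$. It gives

$$(\det T)^{1/2}\exp(-x^2\Sigma_{22}/2)\in\mathcal T_{n-1}.$$

The product of these two functions is $\exp\{-\operatorname{tr}(W\Sigma)/2\}$, where $W=zz^\top+x^2e_2e_2^\top$. By the Cholesky decomposition, every positive definite $2\times2$ matrix $W$ has this form. Lemma 1 therefore identifies the Laplace transform of $\Sigma$ on an open set, and hence its distribution.

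Finally, let $R_{[l]}$ be the leading $l\times l$ submatrix of $R$. Then $\ln\det R=-\sum_{l=2}^m\ln(R_{[l]}^{-1})_{ll}$. The distribution of each summand is identifiable from the first $l$ rows of $Y$, by what we have just proved. □

### A.3. Proof of Theorem 2

Let $S=(s_{ij})$ be positive definite, and now write $K=S^{-1}$. Let $\nabla$ be the symmetric matrix of operators $\nabla_{ij}=\partial/\partial s_{ij}$ for $i\ne j$, and $\nabla_{ii}=2\,\partial/\partial s_{ii}$. For index lists $I,J$ of length $k\ge1$, the symmetric Cayley identity [3, Theorem 2.2], combined with Jacobi's formula for minors of an inverse, states that

$$\det(\nabla_{I,J})(\det S)^x=2x(2x+1)\cdots(2x+k-1)\,(\det S)^x\det K_{I,J}. \tag{9}$$

Differentiating at $x=0$ gives

$$\det(\nabla_{I,J})\ln\det S=2(k-1)!\,\det K_{I,J}. \tag{10}$$

For a square matrix $X$ of distinct indeterminates, the ordinary Cayley identity [3, Theorem 2.1] gives

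$$\det(\partial_{I,J})\det X=k!\,\epsilon(I,J)\det X_{I^c,J^c}, \tag{11}$$

where $\epsilon(I,J)$ is the sign in the Laplace expansion.

**Lemma 4.** *Let $m\ge4$ and $1\le n<m/2$. There is a homogeneous polynomial $F$ in the off-diagonal entries of a symmetric $m\times m$ matrix such that:*

*(a) $F$ vanishes on matrices of rank at most $n$;*

*(b) for diagonal $\Lambda$, $F(\Lambda S\Lambda)$ equals $F(S)$ times a monomial in the entries of $\Lambda$;*

*(c) $F(\nabla)\ln\det S$ is not identically zero.*

**Proof.** For $n=1$, take the tetrad $F=\det S_{12,34}$ and use (10).

For $n\ge2$ we may assume $m=2n+1$, since any further indices can be placed in a fixed identity block. Label the indices $0,\dots,2n$. Split $5,\dots,2n$ into two lists $A_*,B_*$ of length $n-2$, and put

$$A=(1,2,A_*),\quad B=(3,4,B_*),\quad A'=(1,3,A_*),\quad B'=(2,4,B_*).$$

With $f=\det S_{A,B}$ and $f'=\det S_{A',B'}$, define

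$$F=F_n=f'\det S_{0A,0B}-f\det S_{0A',0B'}.$$

This is a $(2n+1)$-ad in the sense of [6, Corollary 10]. The only diagonal entry present, $s_{00}$, cancels. Properties (a) and (b) are clear.

To prove (c), note that Jacobi's formula gives $\det K_{0A,0B}=(-1)^nf/\det S$, and similarly with primes. By (10),

$$F(\nabla)\ln\det S=\frac{2(-1)^nn!}{\det S}\,(H-H'),\qquad H=\det S\cdot\det(\nabla_{A',B'})\frac f{\det S}, \tag{12}$$

where $H'$ is obtained from $H$ by exchanging the indices $2$ and $3$. The product rule gives

$$H=\det S\sum_{\substack{I\subset A',\,J\subset B'\\ |I|=|J|}}\epsilon(I,J)\left\{\det(\nabla_{I,J})\frac1{\det S}\right\}\big\{\det(\nabla_{A'\setminus I,\,B'\setminus J})f\big\}.$$

We evaluate this at $S=S_5\oplus I_{2n-4}$, where $S_5$ is indexed by $0,\dots,4$. If $I$ meets $A_*$ or $J$ meets $B_*$, then $K_{I,J}$ has a zero row or column. By (9) with $x=-1$, only $I\subset\{1,3\}$ and $J\subset\{2,4\}$ contribute. For $|I|=0,1,2$, the first factor in braces, multiplied by $\det S$, is respectively $1$, $-2K_{I,J}$ and $2\det K_{I,J}$.

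For $|I|=0$, the second factor is a constant $c_0$. For $|I|=2$, it is $(n-2)!\det S_{12,34}$, by (11). For $|I|=1$, it is $\det(\nabla_{iA_*,\,jB_*})f$, where $i\in\{1,3\}$ and $j\in\{2,4\}$ are the remaining indices. There are three cases.

- If $(i,j)=(1,4)$, then (11) gives $-(n-1)!\,s_{23}$.
- If $(i,j)=(3,2)$, expand along the first row. Since $\nabla_{3h}f=0$ for $h\in B_*$, the result is $(n-2)!\,\nabla_{23}\det S_{12,34}=-(n-2)!\,s_{14}$.
- If $(i,j)=(1,2)$ or $(3,4)$, every operator in the first column or first row, respectively, annihilates $f$. The result is zero.

In the first two cases $\epsilon(I,J)=-1$. Thus

$$H=c_0-2(n-1)!\,s_{23}K_{23}-2(n-2)!\,s_{14}K_{14}+2(n-2)!\det S_{12,34}\det K_{13,24}.$$

The first three terms are unchanged when $2$ and $3$ are exchanged. Also $\det K_{13,24}=\det S_{013,024}/\det S_5$. Hence $H-H'=-2(n-2)!\,F_2(S_5)/\det S_5$, and (12) becomes

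$$F(\nabla)\ln\det S=4(-1)^{n+1}n!\,(n-2)!\,\frac{F_2(S_5)}{(\det S_5)^2}.$$

The polynomial $F_2$ is Kelley's pentad [6, Example 12]. It is nonzero, because its coefficient of $s_{01}s_{03}$ is $-s_{24}\det S_{13,24}$. □

Since $F(\nabla)$ involves only off-diagonal derivatives, it also acts on functions on $\mathcal C$.

**Lemma 5.** *For $F$ as in Lemma 4 and every symmetric $M\ne0$, the rational function $F(\nabla)\operatorname{tr}(MR^{-1})$ is not identically zero on $\mathcal C$.*

**Proof.** The function $F(\nabla)\ln\det S$ is nonzero and homogeneous of negative degree. It therefore equals $V(S)/(\det S)^e$, where $e\ge1$ and $V$ is a polynomial not divisible by $\det S$. By Lemma 4(b), the complex zero set of $V$ is invariant under $S\mapsto\Lambda S\Lambda$ for invertible diagonal $\Lambda$.

The function $\operatorname{tr}(MS^{-1})$ is the directional derivative $\partial_M\ln\det S$. If the lemma failed, differentiating $V/(\det S)^e$ in direction $M$ would give

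$$\det R\cdot(\partial_MV)(R)=e\,V(R)\operatorname{tr}(M\operatorname{adj}R), \tag{13}$$

as an identity of polynomials in the $\rho_{ij}$.

The polynomial $\det R$ is irreducible over $\mathbb C$. To see this, write it as $\det T-b^\top\operatorname{adj}(T)b$. Over the field of rational functions of $T$, it is a quadratic in $b$ whose homogenization has rank $m\ge3$, so it does not split. A factor free of $b$ must divide every diagonal cofactor of $T$. It then involves no entry of any row of $T$, and is constant.

Next, $\operatorname{tr}(M\operatorname{adj}R)$ is not the zero polynomial. At $R=I+x(e_ie_j^\top+e_je_i^\top)$,

$$\operatorname{tr}(MR^{-1})=\operatorname{tr}M+\frac{x^2(M_{ii}+M_{jj})-2xM_{ij}}{1-x^2}.$$

If this vanished for all $x$ and all $i\ne j$, then $M=0$, because $m\ge3$.

Now $\det R$ has degree $m$, while $\operatorname{tr}(M\operatorname{adj}R)$ has degree at most $m-1$. So (13) forces $\det R$ to divide $V(R)$. By diagonal scaling, $V$ vanishes at every singular complex symmetric matrix with nonzero diagonal entries. The generic symmetric determinant is irreducible, so it divides $V(S)\prod_is_{ii}$ by the Nullstellensatz. It then divides $V(S)$, a contradiction. □

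We can now prove the theorem. Choose a cube $O=\{R:|\rho_{ij}|<h\text{ for all }i<j\}\subset\mathcal C_\delta$, and let $\mu^0$ be uniform on $O$. Invariance under signed permutations gives $\int R^{-1}d\mu^0=aI$ for some $a>0$.

With $W=UU^\top$, we have $\partial\phi_R(U)/\partial\rho_{ij}=-W_{ij}\phi_R(U)$. By Lemma 4(a),

$$F(\nabla)\phi_R(U)=F(-W)\phi_R(U)=0.$$

For a smooth function $\eta$ with compact support in $O$, put $g_\eta=F(-\nabla)\eta$. Integration by parts gives

$$\int g_\eta(R)\phi_R(U)\,dR=0,\qquad\int g_\eta(R)R^{-1}\,dR=\int\eta(R)\,F(\nabla)R^{-1}\,dR. \tag{14}$$

Taking $U=0$ shows that $\int g_\eta\,dR=0$.

The second expression in (14) is a linear map from the functions $\eta$ onto the symmetric matrices. Otherwise some $M\ne0$ would be orthogonal to its range, and $F(\nabla)\operatorname{tr}(MR^{-1})$ would vanish on $O$, contrary to Lemma 5. Choose a linear right inverse $\Gamma\mapsto\eta_\Gamma$, and set

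$$d\mu^\Gamma=d\mu^0+g_{\eta_\Gamma}\,dR.$$

For small $\|\Gamma\|$ this is a probability distribution. By (14), it has mean inverse $aI+\Gamma$, and $P_{\mu^\Gamma}$ has the same characteristic function as $P_{\mu^0}$.

Finally, $F(\nabla)\ln\det R$ cannot vanish on $O$, since its derivative in $\rho_{12}$ is $2F(\nabla)(R^{-1})_{12}$. A suitable small perturbation $g_\eta$ therefore changes the mean of $\ln\det R$ without changing $P_\mu$. □

### A.4. Proof of Theorem 3

Use only $\lceil m/2\rceil$ subjects, and let $q$ be the largest of the integers that Lemma 1 assigns to the kernels for the entries of $R^{-1}$. Put $Z_j=\psi_L(Y_j)$. These variables are independent, and

$$|Z_j|\le C(\ln r)^{2q},\qquad|\mathrm EZ_j-\alpha_d(t_j)|\le C/r.$$

We use two standard properties of B-splines normalized to sum to one [4]. There is a spline $g=\mathbf B^\top\gamma$ with $\|g-\alpha_d\|_\infty\le CN^{-p}$, and the eigenvalues of $N\int_0^1\mathbf B\mathbf B^\top dt$ lie in $[c,C]$.

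The matrix $G=(N/r)\sum_j\mathbf B(t_j)\mathbf B(t_j)^\top$ has fixed bandwidth and differs entrywise from $N\int_0^1\mathbf B\mathbf B^\top dt$ by $O(N/r)$. For large $r$, its eigenvalues are thus also bounded away from zero and infinity. The entries of the inverse of such a matrix decay geometrically away from the diagonal, with constants depending only on the bandwidth and the eigenvalue bounds [5]. Hence $G^{-1}$ has bounded absolute row sums.

The normal equations give

$$\hat\gamma-\gamma=G^{-1}\frac Nr\sum_j\mathbf B(t_j)\{Z_j-g(t_j)\}.$$

Each basis function is bounded by one and is nonzero at $O(r/N)$ design points. Hoeffding's inequality and a union bound show that, with probability at least $1-1/r$,

$$\|\hat\alpha_d-\alpha_d\|_\infty\le C\left\{N^{-p}+r^{-1}+(\ln r)^{2q}\sqrt{N\ln r/r}\right\}=o(\lambda_r).$$

The two inclusions follow from $\|\hat\alpha_d-\alpha_d\|_\infty\le\lambda_r$. On this event, $\hat E_d\setminus E_d\subset\{t:0<|\alpha_d(t)|\le2\lambda_r\}$, and the measure of the latter set tends to zero. □

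### A.5. Proofs of the corollaries and Proposition 1

**Proof of Corollary 1.** If $2n\ge m$, estimate each entry by $r^{-1}\sum_j\psi_{\ln r}(Y_j)$. By Lemma 1, the bias is $O(1/r)$ and the variance is $O\{(\ln r)^{4q}/r\}$, uniformly over sequences.

If $2n<m$, draw the $R_j$ independently from $\mu^\Gamma$. By the law of large numbers, a uniformly consistent estimator would converge in probability to $aI+\Gamma$. This is impossible, because its distribution does not depend on $\Gamma$. □

**Proof of Corollary 2.** For a decomposable pattern, $R^{-1}$ is the sum of the inverses of the clique submatrices of $R$ minus the sum of the inverses of the separator submatrices. Here each inverse is padded with zeros, and separators are counted with multiplicity [12, Section 5.3]. If $2n\ge\omega$, Theorem 1 identifies the mean of every term. If $2n<\omega$, apply Theorem 2 to a largest clique, with an identity block on the other locations. □

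**Proof of Proposition 1.** (i) Let $\mathcal W$ be the cone of off-diagonal parts of the matrices $UU^\top$, $U\in\mathbb R^{m\times n}$. The law $P_\mu$ determines

$$e^{\|U\|^2/2}\int\phi_R(U)\,d\mu=\int\exp\Big(-\sum_{i<j}\rho_{ij}W_{ij}\Big)d\mu,\qquad W=UU^\top,$$

which is the Laplace transform of $\mu$ on $\mathcal W$. For $n\le m$, this semialgebraic set has codimension $\max\{\binom{m-n}2-n,0\}$ [6, Theorem 2]. So it has nonempty interior exactly under the stated bound, and then $\mu$ is determined.

Otherwise a nonzero homogeneous polynomial $F$ vanishes on $\mathcal W$. For $\eta\ne0$, the function $g_\eta=F(-\nabla)\eta$ is nonzero, as its Fourier transform shows. The first identity in (14) then gives distinct distributions with the same $P_\mu$.

(ii) If $n\ge m$, the matrices $UU^\top$ fill the positive semidefinite cone, so the distribution of the covariance matrix $S$ is identifiable. If $n<m$, then $\det(\nabla)\phi_S(U)=\det(-UU^\top)\phi_S(U)=0$. We have $(R^{-1})_{11}=s_{11}K_{11}$ and $K_{11}=\partial\ln\det S/\partial s_{11}$. The product rule and (10) give

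$$\det(\nabla)(s_{11}K_{11})=s_{11}\frac{\partial}{\partial s_{11}}\frac{2(m-1)!}{\det S}+2\frac{\partial}{\partial s_{11}}\frac{2(m-2)!\,s_{11}}{\det S}.$$

At $S=I$ this equals $-2(m-1)!\ne0$. Perturb a uniform distribution near $I$ by a small multiple of $\det(-\nabla)\eta$, where $\eta\ge0$ is a nonzero smooth function supported close to $I$. As in (14), this changes the mean of $(R^{-1})_{11}$ and leaves the law of $Y$ unchanged. □
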